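# Ghosts in the Norm: What RMS-Normalized Attention Forgets About Its Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient transformers often drop the softmax denominator and apply RMSNorm to the attention output, which keeps only the direction of that output. Liu and Zhou showed that unnormalized Gaussian-kernel attention, as a function of the query, determines the context distribution. We ask whether the direction alone determines it, and we classify all pairs of contexts for which it does not. After a fixed Gaussian reweighting, such a pair lies on a line through the origin, or is elliptical with a common shape and tilt, or consists of one Brownian motion or one generalized random walk stopped at two random times. As a consequence, on any compact vocabulary of nonzero tokens, normalized attention separates all context distributions as soon as it separates one-token contexts. For well-spread contexts on a sphere, it determines the unnormalized embedding with Lipschitz stability. The classification also describes the light-tailed additive noise models whose posterior mean is parallel to the observation.

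## 1 Introduction

An attention layer [17] can be viewed as a map that sends a distribution of context tokens to a function of the query. Later layers can use only the information that this map preserves, so its injectivity is basic to the theory of in-context learning. Furuya, de Hoop and Peyré [4] derive universality from the injectivity of softmax attention. Liu and Zhou [10] build their analysis of linear transformers on the context embedding
$$K_{\boldsymbol\lambda}(\rho)(x)=\int k_{\boldsymbol\lambda}(x,y)\,y\,d\rho(y),$$
where $k_{\boldsymbol\lambda}$ is a Gaussian kernel, and they prove that $K_{\boldsymbol\lambda}$ is injective.

This embedding has no denominator. Liu and Zhou motivate that choice by the design of Qin et al. [14], in which RMSNorm [20] is applied to the attention output instead. However, RMSNorm discards the length of the output separately at every query, and the existing injectivity proofs use that length. This leads to the question of this paper: *which contexts can still be told apart after RMSNorm?*

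Some information is lost. For the kernel $e^{-\|x-y\|^2}$, take tokens $a,b$ with $\|a\|=\|b\|$ and $\|a-b\|^2=\log 2$. The prompts $(a,b)$ and $(2a,\,a+b,\,2b)$ then have the same normalized output at every query. We call two such contexts *ghosts* of each other. Our main contributions are the following.

- We classify all pairs of ghosts in dimension $d\ge2$, with no assumption on moments, densities or supports (Theorem 1).
- We determine the compact vocabularies of nonzero tokens that carry no ghosts. They are exactly those in which no token is a positive multiple of another (Theorem 2). This covers spheres, and it contains the known injectivity of softmax attention as the case of a hyperplane.
- We show that finite prompts spanning at least two dimensions are separated if their tokens are in general position, or if the tokens and kernel parameters are rational (Theorem 3).
- We prove that, for well-spread contexts on a sphere, the normalized output controls $K_{\boldsymbol\lambda}$ in its Hilbert norm up to a constant factor (Theorem 4).

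Section 2 formulates the problem. Section 3 states the results and sketches their proofs, and Section 4 discusses related work. Appendix A contains the proofs, Appendix B two lemmas on entire functions, and Appendix C examples.

## 2 Normalized Attention and Formulations for Context Identifiability

Throughout, $d\ge2$, the norm $\|\cdot\|$ is Euclidean, and a *context* is a Borel probability measure on $\mathbb R^d$. For $u,v\in\mathbb C^d$ we write $u\cdot v=\sum_l u_lv_l$ and $u\wedge v=(u_iv_j-u_jv_i)_{i<j}$. Thus $u\wedge v=0$ exactly when $u,v$ are linearly dependent. We write $\rho_\kappa=N(0,\kappa^2\mathrm I_d)$.

### 2.1 Normalized Context Embedding

As in [10], let $k_{\boldsymbol\lambda}(x,y)=\exp(-(x-y)^T\Sigma(x-y))$, where $\Sigma=\operatorname{diag}(\lambda_1^2,\dots,\lambda_d^2)$ and all $\lambda_l>0$. Let $\mathcal H$ be its reproducing kernel Hilbert space. The integral $K_{\boldsymbol\lambda}(\rho)(x)$ exists for every context, because its integrand is bounded. Put $\mathrm n(v)=v/\|v\|$ for $v\neq0$ and $\mathrm n(0)=0$.

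**Definition 1.** The *normalized context embedding* of $\rho$ is the function
$$R_{\boldsymbol\lambda}(\rho)(x)=\mathrm n\big(K_{\boldsymbol\lambda}(\rho)(x)\big),\qquad x\in\mathbb R^d .$$
Two distinct contexts with the same normalized embedding are *ghosts* of each other.

**Remark.** Up to fixed coordinate gains, RMSNorm is the map $v\mapsto v/\sqrt{\|v\|^2/d+\epsilon}$, and Definition 1 is the case $\epsilon=0$. For $\epsilon>0$ this map is injective, but it differs from $\sqrt d\,\mathrm n(v)$ by at most $d^{3/2}\epsilon/(2\|v\|^2)$. The outputs of two ghosts at a given query then differ only by $O(\epsilon)$.

Conversely, $R_{\boldsymbol\lambda}(\rho)$ can be read off from any positive scalar rescaling of the attention output, even one that depends on the context and the query. Our injectivity results therefore hold for all such normalizations.

### 2.2 Laplace Transforms of Contexts

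For a signed measure $\sigma$ with all exponential moments, let $L_\sigma(z)=\int e^{z\cdot y}d\sigma(y)$ for $z\in\mathbb C^d$. Let $\mathcal M$ be the class of nonzero finite positive measures $\mu$ such that $L_\mu(x)\le C\exp(\|x\|^p)$ on $\mathbb R^d$ for some $C,p>0$. Positivity gives
$$|L_\mu(z)|\le L_\mu(\operatorname{Re}z),\tag{1}$$
so $L_\mu$ is an entire function of finite order.

For a context $\rho$, define the *damped context* $d\tilde\rho(y)=e^{-y^T\Sigma y}d\rho(y)$. Any positive multiple of $\tilde\rho$ determines $\rho$. Completing the square gives $L_{\tilde\rho}(x)\le\exp(x^T\Sigma^{-1}x/4)$, so $\tilde\rho\in\mathcal M$ for every $\rho$. Expanding the kernel gives
$$K_{\boldsymbol\lambda}(\rho)(x)=e^{-x^T\Sigma x}\,\nabla L_{\tilde\rho}(2\Sigma x),\qquad R_{\boldsymbol\lambda}(\rho)(x)=\mathrm n\big(\nabla L_{\tilde\rho}(2\Sigma x)\big).\tag{2}$$
We must therefore decide when two Laplace transforms have the same gradient directions.

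Let $V_\mu$ be the linear span of $\operatorname{supp}\mu$. Since $\partial_v^2L_\mu(x)=\int(v\cdot y)^2e^{x\cdot y}d\mu(y)$, every $v\in\mathbb R^d$ satisfies
$$\partial_vL_\mu\equiv0\ \text{ if } v\perp V_\mu,\qquad \partial_v^2L_\mu>0\text{ on }\mathbb R^d\ \text{ otherwise.}\tag{3}$$
In particular, the values of $\nabla L_\mu$ on $\mathbb R^d$ span $V_\mu$.

We call $\mu$ *collinear* if $\dim V_\mu\le1$. This case is elementary. Only multiples of $\delta_0$ have $\nabla L_\mu\equiv0$. If $V_\mu=\mathbb Re$ with $\|e\|=1$, then
$$\mathrm n(\nabla L_\mu(x))=\operatorname{sgn}(x\cdot e-t_\mu)\,e,$$
where $t_\mu\in[-\infty,\infty]$ is the point at which the increasing function $t\mapsto\partial_eL_\mu(te)$ changes sign. So exactly the line and the number $t_\mu$ survive normalization.

### 2.3 Three Families of Ghosts

An entire function is called *real* if it takes real values at real points. Let $\mathcal A$ be the algebra of real entire functions on $\mathbb C^d$ that are bounded on every tube $\{\|\operatorname{Re}z\|\le r\}$.

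**Definition 2.** We consider three types of pairs $\mu,\nu\in\mathcal M$.

- **(E) Elliptical.** There are $a\in\mathbb R^d$, $k\ge2$ and an injective linear map $U:\mathbb R^k\to\mathbb R^d$ such that $e^{a\cdot y}\mu$ and $e^{a\cdot y}\nu$ are the images under $U$ of two $O(k)$-invariant measures.
- **(B) Brownian.** There are $A\succeq0$, $b\in\mathbb R^d$ and finite positive measures $\tau,\tau'$ on $[0,\infty)$ such that
$$\mu=\int N(tb,tA)\,d\tau(t),\qquad\nu=\int N(tb,tA)\,d\tau'(t).$$
- **(W) Random walk.** There are $h\in\mathcal A$ and real entire functions $f,g$ of order zero on $\mathbb C$ such that $L_\mu=f\circ h$ and $L_\nu=g\circ h$.

**Remark.** Every $h\in\mathcal A$ is the Laplace transform of a real Schwartz distribution $\eta$ [5, Section 7.4]. With $f(w)=\sum f_nw^n$ and $g(w)=\sum g_nw^n$, type (W) reads
$$\mu=\sum_n f_n\,\eta^{*n},\qquad \nu=\sum_n g_n\,\eta^{*n}.$$
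If $\eta$, $(f_n)$ and $(g_n)$ are probability distributions, these are the laws of one random walk stopped at two random times independent of it. In general, the step and the weights need not be positive. The proofs use only the analytic form of (W).

## 3 Main Results

### 3.1 Classification of Ghosts

Our first result says that the list in Section 2 is complete.

**Theorem 1.** *Let $\mu,\nu\in\mathcal M$, where $\mu$ is not collinear and $\nu$ is not a multiple of $\delta_0$. The following are equivalent.*

*(a) $\mathrm n(\nabla L_\mu)=\mathrm n(\nabla L_\nu)$ on $\mathbb R^d$.*

*(b) $\nabla L_\mu\wedge\nabla L_\nu=0$ on a subset of $\mathbb R^d$ of positive Lebesgue measure.*

*(c) The pair $(\mu,\nu)$ is of type (E), (B) or (W).*

*If these conditions hold and both measures have compact support, then the pair is of type (E), or of type (W) with polynomials $f,g$.*

*In particular, two non-collinear contexts satisfy $R_{\boldsymbol\lambda}(\rho)=R_{\boldsymbol\lambda}(\rho')$ if and only if $(\tilde\rho,\tilde\rho')$ is of type (E), (B) or (W).*

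**Remark.** Every compactly supported context $\rho\neq\delta_0$ has infinitely many ghosts, obtained by taking $\tilde\rho'$ proportional to $\tilde\rho^{*n}$ for $n\ge2$. Ghosts also occur under the sampling assumptions of [10]. There they force a positive excess risk on every predictor that sees the context only through $R_{\boldsymbol\lambda}$ (Example 2). The growth condition in $\mathcal M$ is automatic for damped contexts, but it cannot be removed from the theorem (Example 5).

### 3.2 Injectivity on Vocabularies and Finite Prompts

In practice, tokens come from a restricted set. The next result says exactly when this restriction removes all ghosts.

**Theorem 2.** *For a compact set $S\subset\mathbb R^d\setminus\{0\}$, the following are equivalent.*

*(a) $R_{\boldsymbol\lambda}$ is injective on the set of all probability measures on $S$.*

*(b) $R_{\boldsymbol\lambda}$ is injective on $\{\delta_y:y\in S\}$.*

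*(c) Every ray from the origin meets $S$ at most once.*

*In this case, $\|R_{\boldsymbol\lambda}(\rho)-R_{\boldsymbol\lambda}(\rho')\|_{L^2(\rho_\kappa)}$ metrizes weak convergence of contexts on $S$, for every $\kappa>0$.*

**Remark.** Condition (c) holds for the unit sphere of any norm. Thus normalizing the tokens before attention makes normalizing the output lossless. No convexity or smoothness of $S$ is needed. Closedness is needed, since the theorem fails for a bounded Borel set (Example 3).

For finite prompts, no common vocabulary satisfying (c) is required.

**Theorem 3.** *Let $\rho,\rho'$ be the empirical distributions of two finite prompts of nonzero tokens, with arbitrary lengths and multiplicities, and let $\rho$ be non-collinear. Suppose that each prompt satisfies one of the following conditions.*

*(i) No three of its distinct tokens lie on an affine line.*

*(ii) Its tokens lie in $\mathbb Q^d$, and $\lambda_1^2,\dots,\lambda_d^2$ are rational.*

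*If $R_{\boldsymbol\lambda}(\rho)=R_{\boldsymbol\lambda}(\rho')$ on a nonempty relatively open subset of the unit sphere, then $\rho=\rho'$.*

Condition (ii) explains the irrational number $\log2$ in the example of the introduction.

### 3.3 Stability Analysis on the Sphere

For a quantitative statement, we need one of the two contexts to have mass in every direction.

**Assumption 1.** The context $\rho$ is supported on the unit sphere $\mathbb S^{d-1}$, and there are $\alpha,\beta\in(0,1)$ such that $\rho\{y:e\cdot y\ge\alpha\}\ge\beta$ for every unit vector $e$.

For instance, a finite prompt on the sphere satisfies this assumption whenever the origin is interior to the convex hull of its tokens.

**Theorem 4.** *Let $\rho$ satisfy Assumption 1, and let $\kappa>\sqrt2\,\lambda_{\max}/(\alpha\lambda_{\min}^2)$. Then every context $\rho'$ on $\mathbb S^{d-1}$ satisfies*
$$\|K_{\boldsymbol\lambda}(\rho)-K_{\boldsymbol\lambda}(\rho')\|_{\mathcal H\otimes\mathbb R^d}\le C\,\|R_{\boldsymbol\lambda}(\rho)-R_{\boldsymbol\lambda}(\rho')\|_{L^2(\rho_\kappa)},$$
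*where $C$ depends only on $d,\boldsymbol\lambda,\alpha,\beta$ and $\kappa$.*

**Remark.** The variation-normed targets of [10] are Lipschitz functions of $K_{\boldsymbol\lambda}(\rho)$, uniformly in the query. Under the hypotheses of Theorem 4, they are also Lipschitz functions of the normalized embedding. The constant does not depend on the context length, although our proof does not make it dimension-free. Without the lower bound in Assumption 1, even Hölder stability fails (Example 4).

### 3.4 Proof Sketch

Under condition (b) of Theorem 1, the map $(L_\mu,L_\nu):\mathbb C^d\to\mathbb C^2$ has rank one, so it passes through a Riemann surface. Uniformization gives $L_\mu=f\circ h$ and $L_\nu=g\circ h$ with $f,g,h$ entire.

If $h$ is a polynomial, inequality (1) forces its degree to be at most two, which leads to types (E) and (B). Otherwise, the finite order of $L_\mu$ forces $f$ to have order zero. Such an $f$ is large on a sequence of circles, and these circles confine $h$ on every tube. This gives type (W).

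For Theorem 2, we show that the supports of all measures whose transforms are polynomials in $h$ have homothetic convex hulls, once the origin is added. The scale is the degree of the polynomial. Condition (c) permits only one positive degree, so cancelling leading coefficients gives $\nu=c\mu$.

For Theorem 3, a degree larger than one would make the transform of an edge of the convex hull a perfect power. We exclude this by finding a simple zero.

For Theorem 4, both transforms solve $\Delta F=F$. The normalized outputs control the derivatives of their ratio along the level sets of one of them, and an energy identity controls the remaining derivative.

## 4 Related Works and Discussions

### 4.1 Injectivity of Attention

Injective linear embeddings of measures are the subject of the theory of characteristic kernels [15]. The closest results for attention are those of Liu and Zhou [10, Appendix B] and Furuya et al. [4, Lemma 1]. Both use the magnitude of the output. Normalization layers are explicitly left out in [4]. The model analyzed in [10] uses truncation and not RMSNorm, so ghosts do not contradict its theorems.

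Nikolaou et al. [12] prove injectivity of complete language models for a finite vocabulary, bounded prompt length and almost all parameters. Our results concern one layer, but they hold at specified parameters, cover infinite contexts and identify the exceptions. Konda [8] studies the different problem of identifying the parameters of attention networks whose weights are normalized by a denominator. We know of no earlier classification of contexts by the direction of the attention output.

### 4.2 Softmax Heads with RMSNorm

Head-wise RMSNorm also appears in architectures built from softmax scores [19]. For a context $\rho\in\mathcal M$, a bias-free softmax head with score matrix $Q$ and value matrix $W_v$ outputs
$$W_v\nabla L_\rho(Q^Tx)/L_\rho(Q^Tx).$$
Theorem 1 now applies without damping. A non-collinear pair of type (E), (B) or (W) has the same normalized output for *all* $Q$ and $W_v$, so no number of separately normalized heads distinguishes it. Any other non-collinear pair in $\mathcal M$ is distinguished by every single head with invertible $Q$ and $W_v$.

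The proofs of Theorem 2 and Theorem 3(i) use only that $\mu,\nu$ are positive measures on the given tokens. Both results therefore hold for such an invertible head. Take $Q=W_v=\mathrm I$ and $S=S_0\times\{1\}$. The last coordinate of $\nabla L_\rho$ is then the softmax denominator, and Theorem 2 reduces to the injectivity of softmax attention on measures over a compact set $S_0$.

Theorem 3(ii) does not carry over. For softmax, $(a,b)$ and $(2a,a+b,a+b,2b)$ have the same normalized output for all $a,b$.

### 4.3 Shrinkage and Characterization Problems

Let $Y,Y'$ be independent random vectors. It is classical to ask when $\mathbb E[Y\mid Y+Y']$ is a *constant* multiple of $Y+Y'$; see [6, 1]. Theorem 1 answers the version in which the multiple may depend arbitrarily on the observation, as it does for shrinkage estimators.

**Corollary 5.** *Let $Y\sim\mu$ and $Y'\sim\nu$ be independent, where $\mu,\nu$ are probability measures satisfying the hypotheses of Theorem 1. Put $Z=Y+Y'$. Then $\mathbb E[Y\mid Z]\wedge Z=0$ almost surely if and only if $(\mu,\nu)$ is of type (E), (B) or (W).*

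*Proof.* Since $Y\wedge Z=Y\wedge Y'$, independence gives
$$\mathbb E\big[(\mathbb E[Y\mid Z]\wedge Z)\,e^{x\cdot Z}\big]=\nabla L_\mu(x)\wedge\nabla L_\nu(x).$$
The claim follows from uniqueness of Laplace transforms and Theorem 1. ∎

Eaton's problem concerns characteristic functions that depend on their argument through a norm [7]. In Theorem 1, the inner function is unknown and need not be homogeneous.

Our analytic tools are classical. Lemma 7 is a form of Stein's factorization of dependent holomorphic maps [16]; see [3] for common right factors in one variable. The degree bound in Lemma 8(i) is a case of Ostrovskii's extension of the Marcinkiewicz theorem [11, 9]. The rest of Lemma 8 relies on theorems of Pólya and Wiman. The proof of Theorem 3 uses the Newton polygon, and that of Theorem 4 adapts Caccioppoli's inequality.

### 4.4 Conclusion

RMS-normalized attention confuses only collinear, elliptical, Brownian and random-walk pairs of contexts. Keeping the tokens on a sphere removes all of them, and for well-spread contexts the recovery is Lipschitz stable. We have not treated masking, or identifiability from a fixed collection of low-rank heads. We also do not know whether unit-norm queries suffice for all non-collinear contexts on a sphere, as they do for finite prompts.

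## Appendix A. Proof Details

### A.1 Theorem 1: Classification of Ghosts

Write $F=L_\mu$ and $G=L_\nu$. Both are nonconstant. Clearly (a) implies (b). A real-analytic function that vanishes on a set of positive measure vanishes identically, so (b) is equivalent to
$$\nabla F\wedge\nabla G\equiv0\quad\text{on }\mathbb C^d.\tag{4}$$

**(b) implies (a).** By (4), $\partial_vF\,\nabla G=\partial_vG\,\nabla F$ for every $v$. By analyticity, $\partial_vF\equiv0$ if and only if $\partial_vG\equiv0$. Hence (3) gives $V_\mu=V_\nu=:V$, and $\dim V\ge2$.

Let $x\in\mathbb R^d$ satisfy $\nabla F(x)\ne0$. Near $x$ we have $\nabla G=\phi\nabla F$ with $\phi$ smooth. Choose a nonzero $v\in V$ orthogonal to $\nabla F(x)$. Differentiating $\partial_vG=\phi\,\partial_vF$ in the direction $v$ gives
$$\partial_v^2G(x)=\phi(x)\,\partial_v^2F(x).$$
By (3), $\phi(x)>0$. Exchanging $F$ and $G$ shows that the two gradients also vanish at the same points. This proves (a).

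**(c) implies (b).** In type (E), $F$ and $G$ are radial functions of $U^T(x-a)$, so both gradients are multiples of $UU^T(x-a)$.

In type (B), $F=f\circ h$ with $h(x)=\frac12x^TAx+b\cdot x$ and $f(s)=\int e^{st}d\tau(t)$. Here $h$ is nonconstant and convex, so it is unbounded above. Thus $f$ is finite and smooth on $\mathbb R$. The same holds for $G$. In types (B) and (W), both gradients are therefore multiples of $\nabla h$.

**(b) implies (c).** By (4) and Lemma 7, we have $F=f\circ h$ and $G=g\circ h$, where $f,g,h$ are nonconstant real entire functions and $h(0)=0$. If $h$ is not a polynomial, Lemma 8(ii), applied to $\mu$ and to $\nu$, gives type (W).

If $h$ is a polynomial, Lemma 8(i) lets us assume, after a change of sign, that
$$h(z)=\tfrac12z^TAz+b\cdot z,\qquad A\succeq0 .$$
Here $A\ne0$, since otherwise (3) would make $\mu$ collinear.

*Case 1: $b\notin\operatorname{ran}A$.* Choose $u\in\ker A$ with $u\cdot b=1$. Then $h(su)=s$, so
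$$f(s)=F(su)=\int e^{st}d\tau(t),$$
where $\tau$ is the image of $\mu$ under $y\mapsto u\cdot y$. Choose $v\in\mathbb R^d$ with $v^TAv=2$. After subtracting a multiple of $u$, we may assume that $b\cdot v=0$. Then
$$\int e^{-r^2t}d\tau(t)=f(h(irv))=F(irv),$$
which is bounded in $r\in\mathbb R$. Hence $\tau((-\infty,0))=0$.

It follows that $F(z)=\int_{[0,\infty)} e^{th(z)}d\tau(t)$, which is the Laplace transform of $\int N(tb,tA)d\tau(t)$. The same argument applies to $\nu$, so the pair is of type (B).

*Case 2: $b=-Aa$ for some $a\in\mathbb R^d$.* Write $A=UU^T$ with $U:\mathbb R^k\to\mathbb R^d$ injective. On $\mathbb R^d$, the Laplace transform of $e^{a\cdot y}\mu$ is
$$F(x+a)=f\big(\tfrac12\|U^Tx\|^2+h(a)\big).$$
It is constant along $\ker U^T$. By (3), the measure $e^{a\cdot y}\mu$ is carried by $\operatorname{ran}U$, so it is the image under $U$ of a measure $\mu_0$ on $\mathbb R^k$. Since $U^T$ is onto, $L_{\mu_0}$ is radial, and so $\mu_0$ is $O(k)$-invariant. The same holds for $\nu$. Finally, $k\ge2$ because $\mu$ is not collinear. The pair is of type (E).

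**Compact supports.** In Case 1, $A\neq0$ and $\tau$ is not concentrated at $0$, so $\mu$ has unbounded support. If both supports are compact, we are therefore in Case 2 or $h\in\mathcal A$. In the latter case, $f$ and $g$ are polynomials by Lemma 8(iii).

The statement about contexts follows from (2). ∎

### A.2 Theorem 2: Injectivity on a Compact Vocabulary

For a compactly supported signed measure $\sigma$, let $\mathcal D_\sigma$ be the convex hull of $\operatorname{supp}\sigma\cup\{0\}$.

**Lemma 6.** *Let $\sigma,\sigma'$ be compactly supported signed measures. Suppose that $L_\sigma=P\circ h$ and $L_{\sigma'}=P'\circ h$, where $P,P'$ are polynomials of degrees $j,j'\ge1$. Then $\mathcal D_\sigma/j=\mathcal D_{\sigma'}/j'$.*

*Proof.* Put $H(x)=\max_{y\in\mathcal D_\sigma}x\cdot y$. Since $H\ge0$, we have $1+|L_\sigma(z)|\le Ce^{H(\operatorname{Re}z)}$. Also $|P'(w)|\le C(1+|P(w)|)^{j'/j}$ on $\mathbb C$. Therefore
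$$|L_{\sigma'}(z)|\le C'e^{(j'/j)H(\operatorname{Re}z)},\qquad z\in\mathbb C^d .$$
The Paley–Wiener–Schwartz theorem, stated as (F4) in Appendix B, gives $\mathcal D_{\sigma'}\subset(j'/j)\mathcal D_\sigma$. The reverse inclusion follows by symmetry. ∎

*Proof of Theorem 2.* Clearly (a) implies (b). Conditions (b) and (c) are equivalent because $R_{\boldsymbol\lambda}(\delta_y)\equiv y/\|y\|$.

Assume (c), and let $\rho,\rho'$ be contexts on $S$ with the same normalized embedding. Put $\mu=\tilde\rho$ and $\nu=\tilde\rho'$. It suffices to show that $\nu$ is a multiple of $\mu$. By Theorem 1, there are three cases.

*The measure $\mu$ is collinear.* Then $V_\mu=V_\nu=\mathbb Re$ for a unit vector $e$. By (c), $S\cap\mathbb Re\subset\{se,-s'e\}$ for some $s,s'>0$. Write $\mu=p\,\delta_{se}+p'\delta_{-s'e}$. The sign of
$$\partial_eL_\mu(te)=ps\exp(st)-p's'\exp(-s't),$$
as a function of $t\in\mathbb R$, determines the ratio $p:p'$. Hence $\nu$ is a multiple of $\mu$.

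*The pair is of type (E).* The union of the supports of the two $O(k)$-invariant measures is an invariant subset of $\mathbb R^k\setminus\{0\}$ that meets each ray at most once. It is therefore a single sphere. Both invariant measures are multiples of the uniform measure on that sphere, so $\nu$ is a multiple of $\mu$.

*The pair is of type (W) with polynomials $f,g$.* Let $m=\deg f$, and choose an extreme point $y_*\ne0$ of $\mathcal D_\mu/m$. Suppose that $\sigma$ is a signed measure on $S$ with $L_\sigma=P\circ h$, where $P$ is a polynomial of degree $j\ge1$. By Lemma 6, $jy_*$ is a nonzero extreme point of $\mathcal D_\sigma$. Thus
$$jy_*\in\operatorname{supp}\sigma\subset S.$$
Taking $\sigma=\mu$ gives $my_*\in S$. By (c), the only possible value of $j$ is $m$.

Taking $\sigma=\nu$ now gives $\deg g=m$. Choose $c\in\mathbb R$ so that the leading terms cancel in $g-cf$. Taking $\sigma=\nu-c\mu$ shows that $g-cf$ must be constant. Hence $\nu-c\mu$ is a multiple of $\delta_0$, and it vanishes because $0\notin S$. This proves (a).

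For the last claim, let $\rho_n\to\rho$ weakly on $S$. Then $K_{\boldsymbol\lambda}(\rho_n)\to K_{\boldsymbol\lambda}(\rho)$ pointwise. The limit is real-analytic and not identically zero, so it is nonzero almost everywhere. Dominated convergence gives $R_{\boldsymbol\lambda}(\rho_n)\to R_{\boldsymbol\lambda}(\rho)$ in $L^2(\rho_\kappa)$. Thus $R_{\boldsymbol\lambda}$ is a continuous injection from a compact space into $L^2(\rho_\kappa)$, and so it is a homeomorphism onto its image. ∎

### A.3 Theorem 3: Injectivity on Finite Prompts

Put $\mu=\tilde\rho$, $\nu=\tilde\rho'$, $F=L_\mu$ and $G=L_\nu$.

#### A.3.1 From Unit Queries to All Queries

Each component of $(\nabla F\wedge\nabla G)(2\Sigma x)$ is a finite sum $\sum_jc_j\exp(w_j\cdot x)$ with distinct $w_j\in\mathbb R^d$. It vanishes on an open subset of the sphere, and hence on the whole sphere by analyticity.

Choose orthonormal vectors $e_1,e_2$ such that the numbers $w_j\cdot e_1$ are distinct. At $x=e_1\cos\theta+e_2\sin\theta$, the sum is an entire function of $\theta$ that vanishes on $\mathbb R$. Taking $\theta=is$ gives
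$$\sum_jc_j\exp\big((w_j\cdot e_1)\cosh s+i\,(w_j\cdot e_2)\sinh s\big)=0,\qquad s\in\mathbb R .$$
If some $c_j$ were nonzero, the nonzero term with the largest $w_j\cdot e_1$ would dominate as $s\to\infty$. So all $c_j$ vanish, and (4) holds.

By Theorem 1, $\nu$ is also non-collinear. Type (E) is impossible, since a finitely supported $O(k)$-invariant measure with $k\ge2$ is concentrated at $0$. Hence $F=f\circ h$ and $G=g\circ h$ with nonconstant polynomials $f,g$.

We show below that $m=\deg f$ equals $1$. The same argument gives $\deg g=1$. Then $\nu=c\mu+c'\delta_0$, and $c'=0$ because all tokens are nonzero. This yields $\rho=\rho'$.

#### A.3.2 Restriction to an Edge

The polytope $\mathcal D_\mu$ has dimension at least two. No point lies on all edges of a polygon, so $\mathcal D_\mu$ has an edge $\Lambda$ with $0\notin\Lambda$. Its endpoints are tokens. Choose $x\in\mathbb R^d$ such that $y\mapsto x\cdot y$ attains its maximum $H$ over $\mathcal D_\mu$ exactly on $\Lambda$. Since $0\in\mathcal D_\mu\setminus\Lambda$, we have $H>0$.

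Let $\mu_\Lambda$ be the restriction of $\mu$ to $\Lambda$. As $s\to\infty$,
$$e^{-sH}F(sx+z)\to L_{\mu_\Lambda}(z)$$
locally uniformly on $\mathbb C^d$. Since $|w|^m\le C(1+|f(w)|)$, the functions $z\mapsto e^{-sH/m}h(sx+z)$ are locally uniformly bounded. By Montel's theorem, they converge along a subsequence to an entire function $h_\Lambda$. The lower-order terms of $f$ vanish in the limit because $H>0$, so
$$L_{\mu_\Lambda}=f_m\,h_\Lambda^m ,$$
where $f_m$ is the leading coefficient of $f$. To prove $m=1$, it therefore suffices to find a complex line on which $L_{\mu_\Lambda}$ has a simple zero.

#### A.3.3 A Simple Zero

Write the distinct tokens on $\Lambda$ as $y_0+n_jv$, with integers $0=n_0<\dots<n_J$. In case (i), we take $J=n_1=1$. In case (ii), we take $y_0,v\in\mathbb Q^d$. On the line $z=tv/\|v\|^2$, the function $L_{\mu_\Lambda}$ is a zero-free factor times $p(e^t)$, where
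$$p(X)=\sum_{j=0}^J\pi_j\,e^{-q(n_j)}X^{n_j},\qquad q(n)=(y_0+nv)^T\Sigma(y_0+nv).$$
The $\pi_j$ are token frequencies, so they are positive rational numbers. Since $p(0)\ne0$, it suffices to show that the roots of $p$ are simple. In case (i), $p$ is linear and we are done.

In case (ii), choose an integer $N\ge1$ such that all $a_j=Nq(n_j)$ are integers, and put
$$p_T(X)=\sum_{j=0}^J\pi_jT^{a_j}X^{n_j}.$$
Since $q$ is strictly convex, the slopes $s_j=(a_j-a_{j-1})/(n_j-n_{j-1})$ are strictly increasing. Hence, for each $1\le j\le J$,
$$T^{s_jn_j-a_j}\,p_T(T^{-s_j}\xi)\longrightarrow\pi_{j-1}\xi^{n_{j-1}}+\pi_j\xi^{n_j}\qquad\text{as }T\downarrow0 .$$
By Hurwitz's theorem, for small $T$ the polynomial $p_T$ has $n_j-n_{j-1}$ distinct roots of modulus comparable to $T^{-s_j}$. These scales are different for different $j$, so all $n_J$ roots are distinct.

The discriminant of $p_T$ is therefore a nonzero element of $\mathbb Q[T]$. It does not vanish at $T=e^{-1/N}$, because $e$ is transcendental. At this value, $p_T=p$. ∎

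### A.4 Theorem 4: Lipschitz Stability on the Sphere

Constants denoted by $C$ depend only on $d,\boldsymbol\lambda,\alpha,\beta,\kappa$. Let $B_t$ be the centered ball of radius $t$. Consider $F=L_{\tilde\rho}$ and $G=L_{\tilde\rho'}$ on $\mathbb R^d$. Since the tokens have unit length,
$$\Delta F=F,\qquad \|\nabla F(z)\|\le F(z)\le e^{\|z\|},$$
and the same holds for $G$. Put
$$\ell=\log F,\qquad q=G/F,\qquad \theta=\|\mathrm n(\nabla F)-\mathrm n(\nabla G)\|.$$
The function $\ell$ is convex and 1-Lipschitz. With $t_0=1+\lambda_{\max}^2+\log(1/\beta)$, Assumption 1 gives
$$\alpha\|z\|-t_0\le\ell(z)\le\|z\|.\tag{5}$$

#### A.4.1 Oscillation on Level Sets

Let $s\ge t_0$ and $\omega\in\mathbb S^{d-1}$. By (5) and convexity, there is a unique $r=r(s,\omega)>0$ with $\ell(r\omega)=s$. It satisfies
$$s\le r\le\frac{2s}{\alpha},\qquad \frac\alpha2\le\frac{s-\ell(0)}{r}\le\omega\cdot\nabla\ell(r\omega)\le1 .$$
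Implicit differentiation gives $1\le\partial_sr\le2/\alpha$ and $\|\nabla_\omega r\|\le2r/\alpha$. Thus $(s,\omega)\mapsto r\omega$ parametrizes $\{\ell\ge t_0\}$ with Jacobian between $s^{d-1}$ and $Cs^{d-1}$. For fixed $s$, its derivative in $\omega$ has norm at most $Cs$ and takes values orthogonal to $\nabla F$.

For a unit vector $v\perp\nabla F(z)$, we have at $z$
$$|F\,\partial_vq|=|\partial_vG|=\|\nabla G\|\,\big|v\cdot(\mathrm n(\nabla G)-\mathrm n(\nabla F))\big|\le G\theta .$$
Let $\bar q(s)$ be the mean of $\omega\mapsto q(r(s,\omega)\omega)$. We apply the Poincaré inequality on $\mathbb S^{d-1}$ to this function, noting that $F=e^s$ is constant on the level set. Multiplying by $e^{2s}s^{d-1}$ and integrating over $s\in[t,t+1]$ gives, for $t\ge t_0$,
$$\int_{\{t\le\ell\le t+1\}}F^2\,(q-\bar q(\ell))^2\,dz\le Ct^2\int_{\{t\le\ell\le t+1\}}G^2\theta^2\,dz.\tag{6}$$

#### A.4.2 Energy Estimate

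The vector field $F^2\nabla q=F\nabla G-G\nabla F$ has divergence zero. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,t]$, vanishes on $[t+1,\infty)$, and satisfies $|\chi'|\le2$. Define
$$\Gamma(s)=-\int_s^\infty(\chi^2)'(s')\,\bar q(s')\,ds',\qquad\varphi=\chi(\ell)^2q-\Gamma(\ell).$$
Only the values of $\bar q$ on $[t,t+1]$ enter here. The function $\varphi$ has compact support, and
$$\nabla\varphi=\chi(\ell)^2\nabla q+2\chi(\ell)\chi'(\ell)\,(q-\bar q(\ell))\,\nabla\ell .$$
The identity $\int F^2\nabla q\cdot\nabla\varphi\,dz=0$ and the Cauchy–Schwarz inequality give
$$\int\chi(\ell)^2F^2\|\nabla q\|^2dz\le16\int_{\{t\le\ell\le t+1\}}F^2(q-\bar q(\ell))^2dz .$$
By (5), we have $\chi(\ell)=1$ on $B_t$, $F\ge e^{-t_0}$, and $\{\ell\le t+1\}\subset B_{2(t+1)/\alpha}$. Combining these facts with (6),
$$\|\nabla q\|_{L^2(B_t)}\le Ce^{Ct}\,\|\theta\|_{L^2(B_{2(t+1)/\alpha})}.$$

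Let $c$ be the mean of $q$ over $B_1$. The Poincaré inequality on $B_t$ gives $\|q-c\|_{L^2(B_t)}\le Ct^{1+d/2}\|\nabla q\|_{L^2(B_t)}$. Hence $u=G-cF=(q-c)F$ satisfies
$$\int_{B_t}\big(u^2+\|\nabla u\|^2\big)dz\le Ce^{Ct}\int_{B_{2(t+1)/\alpha}}\theta^2dz,\qquad t\ge t_0.\tag{7}$$

#### A.4.3 Passage to the Kernel Norm

Let $\varepsilon=\|R_{\boldsymbol\lambda}(\rho)-R_{\boldsymbol\lambda}(\rho')\|_{L^2(\rho_\kappa)}$. By (2), $\varepsilon^2=\mathbb E\,\theta(2\Sigma X)^2$ for $X\sim\rho_\kappa$. The density of $2\Sigma X$ is at least $C^{-1}\exp(-\|z\|^2/(8\kappa^2\lambda_{\min}^4))$. So the right side of (7) is at most
$$C\varepsilon^2\exp\Big(Ct+\frac{t^2}{2\alpha^2\kappa^2\lambda_{\min}^4}\Big).$$
Let $Z\sim N(0,2\lambda_{\max}^2\mathrm I_d)$. Its density is proportional to $\exp(-\|z\|^2/(4\lambda_{\max}^2))$, and the hypothesis on $\kappa$ says that $2\alpha^2\kappa^2\lambda_{\min}^4>4\lambda_{\max}^2$. Summing (7) over $B_{t_0}$ and the shells $B_{t_0+j}\setminus B_{t_0+j-1}$, $j\ge1$, therefore gives
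$$\mathbb E\big[u(Z)^2+\|\nabla u(Z)\|^2\big]\le C\varepsilon^2.\tag{8}$$

Put $\sigma=\tilde\rho'-c\tilde\rho$, so that $u=L_\sigma$. Then
$$\begin{aligned}\|K_{\boldsymbol\lambda}(\rho')-cK_{\boldsymbol\lambda}(\rho)\|^2_{\mathcal H\otimes\mathbb R^d}&=\iint e^{2y^T\Sigma y'}\,(y\cdot y')\,d\sigma(y)\,d\sigma(y')\\&\le\iint e^{2\lambda_{\max}^2y\cdot y'}\,(y\cdot y')\,d\sigma(y)\,d\sigma(y')\\&=e^{-2\lambda_{\max}^2}\,\mathbb E\|\nabla u(Z)\|^2\le C\varepsilon^2 .\end{aligned}$$
For the first inequality, expand the exponential in monomials. This writes the integral as a sum of squares whose coefficients are nondecreasing in each $\lambda_l$. The next equality uses $\mathbb Ee^{Z\cdot(y+y')}=e^{\lambda_{\max}^2\|y+y'\|^2}$ and $\|y\|=\|y'\|=1$.

It remains to bound $|1-c|$. For $Z'\sim N(0,2\Sigma)$, we have $\mathbb Ee^{Z'\cdot y}=e^{y^T\Sigma y}$, so $\mathbb E\,u(Z')=1-c$. The density of $Z'$ is at most $C$ times that of $Z$, and (8) gives $|1-c|\le C\varepsilon$. Since $\|K_{\boldsymbol\lambda}(\rho)\|_{\mathcal H\otimes\mathbb R^d}\le1$, the triangle inequality completes the proof. ∎

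## Appendix B. Factorization of Laplace Transforms

For an entire function $f$ on $\mathbb C$, let $M(r,f)=\max_{|w|=r}|f(w)|$. We use the following published results.

- **(F1)** (Pólya [13].) There is an absolute constant $c>0$ such that $M(r,f\circ h)\ge M(cM(r/2,h),f)$ for all $r>0$ and all entire $f,h$ on $\mathbb C$ with $h(0)=0$.
- **(F2)** (Wiman; see [2, Chapter 3].) A nonconstant entire function $f$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|w|=r}|f(w)|=\infty$.
- **(F3)** ([2, Chapter 6].) An entire function $h$ with $\log^+ M(r,h)=o(r)$ that is bounded on a line is constant.
- **(F4)** (Paley–Wiener–Schwartz [5, Theorem 7.3.1].) Let $\sigma$ be a compactly supported signed measure and $\mathcal D$ a compact convex set. If $|L_\sigma(z)|\le C\exp(\max_{y\in\mathcal D}y\cdot\operatorname{Re}z)$ on $\mathbb C^d$, then $\operatorname{supp}\sigma\subset\mathcal D$.

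### B.1 A Common Inner Function

**Lemma 7.** *Let $F,G$ be nonconstant real entire functions on $\mathbb C^d$ with $\nabla F\wedge\nabla G\equiv0$. Then $F=f\circ h$ and $G=g\circ h$ for nonconstant real entire functions $h:\mathbb C^d\to\mathbb C$ and $f,g:\mathbb C\to\mathbb C$, with $h(0)=0$.*

*Proof.* Let $\mathfrak X$ be the set of pairs $(p,\mathcal C)$, where $\mathcal C$ is an irreducible germ of an analytic curve at $p\in\mathbb C^2$. By Puiseux's theorem, $\mathcal C$ is the germ of the image of a holomorphic map $\gamma$ on a disc, with $\gamma(0)=p$. This map can be chosen to be a homeomorphism onto its image, with $\gamma'\ne0$ away from $0$.

These parametrizations are charts that make $\mathfrak X$ a complex manifold of dimension one. It is Hausdorff because distinct irreducible germs at $p$ meet only at $p$. This is the classical construction of analytic configurations [18, §§2–3]. The projection $(\pi_1,\pi_2):\mathfrak X\to\mathbb C^2$ is holomorphic.

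*Step 1: the map $\Phi=(F,G)$ lifts to $\mathfrak X$.* Fix $z_0\in\mathbb C^d$. Choose affine coordinates $(t,z')$ centered at $z_0$ in which $F(t,0)-F(z_0)$ has a zero of finite order $k$ at $t=0$. For $(w,z')$ in a small polydisc around $(F(z_0),0)$, the equation $F(t,z')=w$ has $k$ roots $t_1,\dots,t_k$ in a fixed small disc, counted with multiplicity. Put
$$\Pi(w,s,z')=\prod_{j=1}^k\big(s-G(t_j,z')\big).$$
This function is holomorphic, because the power sums of the values $G(t_j,z')$ are given by contour integrals.

On the nonempty open set where the roots are simple, they are locally holomorphic, and the hypothesis gives
$$\partial_{z'}\big[G(t_j,z')\big]=\frac{\partial_{z'}G\,\partial_tF-\partial_tG\,\partial_{z'}F}{\partial_tF}=0 .$$
Hence $\Pi$ does not depend on $z'$, and $\Pi(F,G)=0$ near $z_0$.

The function $\Pi$ is nonzero because it is monic in $s$. Holomorphic germs at $z_0$ form an integral domain, so some irreducible factor of $\Pi$ at $\Phi(z_0)$ vanishes after composition with $\Phi$. Thus $\Phi$ maps a neighborhood of $z_0$ into an irreducible curve germ $\mathcal C(z_0)$. This germ is unique, because $\Phi$ is not locally constant.

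Set $\Psi(z_0)=(\Phi(z_0),\mathcal C(z_0))$. Near $z_0$, the map $\Psi$ is given in the corresponding chart by $\gamma^{-1}\circ\Phi$. This function is continuous, and it is holomorphic off the proper analytic set $\Phi^{-1}(\Phi(z_0))$. By Riemann's extension theorem, $\Psi:\mathbb C^d\to\mathfrak X$ is holomorphic.

*Step 2: uniformization.* Let $X$ be the component of $\mathfrak X$ that contains $\Psi(\mathbb C^d)$. It is noncompact, since $\pi_1$ is nonconstant on it. So its universal cover $\varpi:\widetilde X\to X$ is the plane or the disc. As $\mathbb C^d$ is simply connected, $\Psi=\varpi\circ h$ for a nonconstant holomorphic map $h:\mathbb C^d\to\widetilde X$. Liouville's theorem excludes the disc.

We normalize the cover so that $h(0)=0$, and set $f=\pi_1\circ\varpi$ and $g=\pi_2\circ\varpi$.

*Step 3: reality.* Complex conjugation on $\mathbb C^2$ induces an antiholomorphic involution $\iota$ of $\mathfrak X$ with $\iota(\Psi(z))=\Psi(\bar z)$. It preserves $X$ and fixes $\Psi(0)$. Its lift fixing $0$ is an antiholomorphic involution of $\mathbb C$, and so has the form $w\mapsto e^{i\phi}\bar w$. Uniqueness of lifts gives $h(\bar z)=e^{i\phi}\overline{h(z)}$.

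Replace $h$ by $e^{-i\phi/2}h$, and rotate the arguments of $f$ and $g$ accordingly. Now $h$ is real. The functions $f$ and $g$ are real on the nondegenerate interval $h(\mathbb R^d)$, and hence on $\mathbb R$. ∎

### B.2 Growth of the Factors

**Lemma 8.** *Let $\mu\in\mathcal M$ and $L_\mu=f\circ h$, where $f,h$ are nonconstant real entire functions and $h(0)=0$.*

*(i) If $h$ is a polynomial, then $h$ or $-h$ equals $\frac12z^TAz+b\cdot z$ with $A\succeq0$.*

*(ii) If $h$ is not a polynomial, then $f$ has order zero and $h\in\mathcal A$.*

*(iii) If $h\in\mathcal A$ and $\mu$ has compact support, then $f$ is a polynomial.*

*Proof.* For $v\in\mathbb R^d$, write $h_v(t)=h(tv)$.

(i) Suppose that $k=\deg h\ge3$. Choose $v$ with $h_v(t)=c_0t^k+\cdots$ and $c_0\neq0$. As $|w|=r\to\infty$, the solutions of $h_v(t)=w$ are $1+o(1)$ times the $k$-th roots of $w/c_0$, uniformly in $\arg w$. One of those $k$-th roots has argument within $\pi/k$ of $\pi/2$. For large $r$, the corresponding solution $t$ therefore satisfies
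$$|h_v(\operatorname{Re}t)|\le\big(\sin^k(\pi/k)+o(1)\big)r\le 3r/4 .$$
By (1), $|f(w)|=|L_\mu(tv)|\le f(h_v(\operatorname{Re}t))$. Hence $M(r,f)\le M(3r/4,f)$, which contradicts the maximum principle. So $h(z)=\frac12z^TAz+b\cdot z$ with $A$ real and symmetric.

Suppose that $A$ is indefinite. Choose a real $v$ with $v^TAv=0$ and $Av\ne0$. Then
$$h(x+tv)=h(x)+t\,(Ax+b)\cdot v,$$
and the slope is a nonconstant affine function of $x$. At a real $x$ where the slope vanishes, $\partial_v^2L_\mu(x)=0$. By (3), $\partial_vL_\mu\equiv0$. Taking a real $x$ where the slope is nonzero now shows that $f$ is constant, a contradiction.

(ii) Infinitely many homogeneous parts of $h$ are nonzero, and each of these vanishes only on a null subset of $\mathbb R^d$. So $h_v$ is transcendental for some real $v$. For every $n$, we then have $cM(r/2,h_v)\ge r^n$ for large $r$. By (F1) and the definition of $\mathcal M$,
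$$\log M(r^n,f)\le Cr^p$$
for large $r$, with $p$ independent of $n$. Thus $f$ has order zero.

Let $\mathcal T$ be a tube $\{\|\operatorname{Re}z\|\le r\}$. By (1), $|L_\mu|\le C_{\mathcal T}$ on $\mathcal T$. By (F2), there is a circle centered at $0$ on which $|f|>C_{\mathcal T}$. The connected set $h(\mathcal T)$ contains $0$ and avoids this circle, so it is bounded. Hence $h\in\mathcal A$.

(iii) Choose a real $v$ with $h_v$ nonconstant. Compact support gives $M(r,f\circ h_v)\le Ce^{Cr}$. Suppose that $f$ is transcendental. For every $n$, we have $M(s,f)\ge s^n$ for large $s$, so (F1) gives
$$\big(cM(r/2,h_v)\big)^n\le Ce^{Cr}$$
for large $r$. Since $n$ is arbitrary, $\log M(r,h_v)=o(r)$. But $h_v$ is bounded on the imaginary axis, so it is constant by (F3). This is a contradiction. ∎

## Appendix C. Examples

Every nonzero compactly supported finite positive measure is a multiple of a damped context. We use this to specify contexts through their damped versions.

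**Example 1 (finite ghosts).** Let $\Sigma=\mathrm I_d$, and let $a,b$ be linearly independent with $\|a\|=\|b\|$ and $\|a-b\|^2=\log2$. Then $e^{-\|a+b\|^2}=2e^{-\|2a\|^2}$. The damped contexts of $(a,b)$ and $(2a,a+b,2b)$ are proportional to $\delta_a+\delta_b$ and $(\delta_a+\delta_b)^{*2}$. They form a pair of type (W).

**Example 2 (positive excess risk).** Let $\tilde\rho$ be proportional to the uniform measure on the unit ball, and let $\tilde\rho'$ be proportional to $\tilde\rho*\tilde\rho$. These ghosts have compact supports and bounded densities. The uniform distribution on $\{\rho,\rho'\}$ therefore satisfies the moment and likelihood-ratio assumptions of [10]. Put $D=K_{\boldsymbol\lambda}(\rho)-K_{\boldsymbol\lambda}(\rho')\ne0$, and consider the target
$$\Phi(\varrho,x)=\langle K_{\boldsymbol\lambda}(\varrho),D\rangle_{\mathcal H\otimes\mathbb R^d}\,k_{\boldsymbol\lambda}(0,x)\,e_1 .$$
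It is a bounded linear function of $K_{\boldsymbol\lambda}(\varrho)\otimes k_{\boldsymbol\lambda}(x,\cdot)$, so it belongs to the variation space of [10]. A predictor that depends on the context only through $R_{\boldsymbol\lambda}$ takes the same value at $(\rho,x)$ and $(\rho',x)$. Its mean squared error is at least
$$\tfrac14\,\|D\|^4_{\mathcal H\otimes\mathbb R^d}\int k_{\boldsymbol\lambda}(0,x)^2\,d\min(\rho,\rho')(x)>0 .$$

**Example 3 (closedness in Theorem 2).** In $\mathbb R^3$, let $\eta$ be the uniform distribution on the circle $\{y_1^2+y_2^2=1,\ y_3=1\}$. Then $\eta*\eta$ gives full mass to the open disc $\{y_1^2+y_2^2<4,\ y_3=2\}$. The union of the circle and the disc is bounded and meets each ray at most once. It still carries the ghost pair determined by $\eta$ and $\eta*\eta$.

**Example 4 (Assumption 1 in Theorem 4).** For a unit vector $y$, let $\rho=\delta_y$ and $\rho'=(1-s)\delta_y+s\delta_{-y}$. The distance between their unnormalized embeddings is a positive constant times $s$. Their normalized outputs differ only on the half-space
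$$4x^T\Sigma y\le\log\frac{s}{1-s}.$$
For small $s$, this set has $\rho_\kappa$-measure at most $\exp(-c\log^2(1/s))$, which is smaller than every power of $s$.

**Example 5 (the growth condition in Theorem 1).** Let $\psi(z)=z_1^2/2+e^{z_2}-1$. Then $e^{\psi}$ and $e^{\sqrt2\psi}$ are the Laplace transforms of an independent Brownian and Poisson pair at times $1$ and $\sqrt2$. They have the same gradient directions and infinite order. The pair is not of type (E) or (B), since the level curve $\{\psi=0\}$ does not lie on a conic.

Suppose that it were of type (W). Along $z=(ir,0)$ with $r\to\infty$, both transforms tend to zero while $h$ stays bounded. Along a subsequence, $h$ tends to a common zero of $f$ and $g$. Then $\log|g\circ h|/\log|f\circ h|$ tends to the ratio of the two multiplicities, which is rational. But this quotient is identically $\sqrt2$.

## References

[1] E. Akyol, K. Viswanatha and K. Rose. On conditions for linearity of optimal estimation. *IEEE Trans. Inform. Theory* 58, 2012.

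[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] A. Eremenko and L. A. Rubel. The arithmetic of entire functions under composition. *Adv. Math.* 124, 1996.

[4] T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.

[5] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[6] A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[7] A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

[8] P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.

[9] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[10] P. Liu and D.-X. Zhou. Ghost in the kernel: In-context learning with efficient transformers via domain generalization. arXiv:2607.00479, 2026.

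[11] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[12] G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

[13] G. Pólya. On an integral function of an integral function. *J. London Math. Soc.* 1, 1926.

[14] Z. Qin et al. The devil in linear transformer. *EMNLP*, 2022.

[15] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.* 11, 2010.

[16] K. Stein. Analytische Zerlegungen komplexer Räume. *Math. Ann.* 132, 1956.

[17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[18] H. Weyl. *The Concept of a Riemann Surface*. Addison-Wesley, third edition, 1964.

[19] T. Ye et al. Differential transformer. arXiv:2410.05258, 2024.

[20] B. Zhang and R. Sennrich. Root mean square layer normalization. *NeurIPS*, 2019.
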